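# Block MVG Mechanism: The Exact Value of Noise Correlated across Records

Claude

*Autonomous unpublished manuscript*

## Abstract

The Matrix-Variate Gaussian (MVG) mechanism can publish a database under noise that is correlated across features and across records. Its authors leave the second kind of correlation unused for this task, since no record is known to matter more than another. We ask what that correlation is worth when the records are i.i.d. and the analyst wants nonlinear statistics. Consider the $k$-way marginals of $m$ features, with $k\ge2$, a fixed privacy level, and a large number $n$ of records. Noise that is independent across records forces a mean squared error of order at least $m^k/n$. We show that an MVG noise with a block column-wise covariance achieves $m^{k-1}/n$, and that no additive noise, Gaussian or not, achieves a smaller order. We also find the leading constant over all jointly Gaussian noises. If privacy requires i.i.d. noise of variance $\sigma^2$, the optimal error in high dimension is
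$$(1+o(1))\,\frac{k^k}{(k-1)^{k-1}}\cdot\frac{\sigma^{2k-2}}{n},$$
and blocks of about $\sigma^2/(k-1)$ records attain it.

## 1 Introduction

A simple way to share a sensitive database is to add noise to it and publish the result. The curator need not know which analysis will follow, and the noise can be drawn before the data exist. The cost is accuracy. Under i.i.d. noise of variance $\sigma^2$, the usual estimate of a covariance has variance about $\sigma^4/n$, and that of a moment of order $k$ has variance about $\sigma^{2k}/n$.

The MVG mechanism of Chanyaswad, Dytso, Poor and Mittal [1] offers two ways to shape the noise. A row-wise covariance $\Sigma$ acts on the features, and a column-wise covariance $\Psi$ acts on the records. Their third experiment estimates a covariance matrix from a database perturbed in this way. They design $\Sigma$ from domain knowledge, and recommend $\Psi=I$ when nothing is known about individual records [1, Sec. 6.1].

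This raises a question. *If the records are i.i.d., how much can a nontrivial $\Psi$ help, and which one is best?* For a mean, one makes the noise cancel in the sum. For higher moments the answer is less clear. The statistic is nonlinear in the released entries, and a general $\Psi$ couples all the records in the likelihood.

We show that correlation across records is worth exactly one order: it makes moments of order $k$ as cheap as moments of order $k-1$ are under i.i.d. noise. Our contributions are the following.

- We give a *block MVG mechanism* whose single release yields error $O(\sigma^{2k-2}/n)$ for every fixed order $k$ (Theorem 5).
- We prove that, at a fixed privacy level and for large $n$, this order is optimal among all additive noises (Theorem 6).
- We determine the leading constant among all jointly Gaussian noises, including those without Kronecker structure (Theorem 7). For covariance estimation the optimal error is $(4+o(1))\sigma^2/n$.

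## 2 Prior Works

### 2.1 Correlated Noise for Linear Statistics

The exact calibration of Gaussian noise is known [2, 3], and the privacy condition of [1] was improved in [4]. Nikolov and Tang [5] characterize optimal Gaussian noise for unbiased mean estimation. Correlated input perturbation has been used for range queries [6] and for distributed means [7]. Pathegama et al. [8] show that, for a sum, it approaches the optimal central cost even under pure differential privacy. In these works the target is linear in the perturbed quantities.

### 2.2 Pooling of Records

Combining records before adding noise is an established idea. It appears in microaggregation [9], random mixing [10] and private sketching [11].

The closest results concern two parties who hold different features of the same records. Chakraborty, Auddy and Cai [12] estimate a correlation from noisy batch averages. Zare Moayedi et al. [13] use batch sums for covariance matrices, and obtain minimax rates in that model up to logarithmic factors. For $k=2$, our basic estimator is essentially theirs, and the order of our bounds parallels theirs.

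Outside privacy, Fan et al. [14] estimate the moments of i.i.d. regression coefficients under a given design. They note that replicated columns give a strong signal for these moments. Their concern is the sample size needed for consistency, whereas we optimize the design and need the exact risk.

### 2.3 Lower Bounds

Marginals under local privacy are studied in [15], and our Remark 2 uses the Fisher information method of [16]. Our proof of Theorem 6 hands one feature to the analyst, which produces a two-party problem in the spirit of [17]. The chain-rule step that follows is familiar from distributed correlation estimation [18, 13]. Our proof of Theorem 7 uses Stein kernels [19] and Hermite calculus [20]. Bounding the Fisher information of a projection by re-representing its score is an idea used in [21].

**Summary.** To our knowledge, earlier work gives neither the optimal order of additive perturbation for $k\ge3$ nor the optimal Gaussian constant for any $k\ge2$.

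## 3 Background

### 3.1 Identity Query and Marginals

The database $X\in[-1,1]^{m\times n}$ has the records $x_1,\dots,x_n$ as its columns. Neighboring databases differ in one column. An *additive mechanism* releases $Y=X+\mathcal Z$, where $\mathcal Z$ has a public law and is independent of $X$.

Privacy is required for all databases. Accuracy is measured when the records are i.i.d. from an unknown law $\nu$. Fix $k\ge2$ and let $m\ge k$. For a set $S$ of $k$ features, put $x^S=\prod_{a\in S}x_a$ and $\theta_S=\mathbb E_\nu x^S$. We call the $\theta_S$ the *$k$-way marginals*.

**Definition 1.** The risk of the noise $\mathcal Z$ is
$$R_k(\mathcal Z)=\inf_{\hat\theta}\ \sup_\nu\ \operatorname{avg}_S\,\mathbb E\big(\hat\theta_S(Y)-\theta_S\big)^2 ,$$
where the average is over all $\binom mk$ sets $S$, and $\nu$ ranges over all laws on $[-1,1]^m$.

The letters $c,C$ denote positive constants that depend only on $k$, unless stated otherwise.

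### 3.2 Differential Privacy

A mechanism is *$\mu$-Gaussian differentially private* ($\mu$-GDP) if neighboring databases are at least as hard to tell apart as $N(0,1)$ and $N(\mu,1)$ [3]. For Gaussian noise, which we take to be centered, let $P$ be the inverse covariance of $\operatorname{vec}\mathcal Z$. Let $P_{jl}$ be its $m\times m$ block for records $j$ and $l$. Singular Gaussian noise is never private here, so $P$ exists.

**Theorem 1 ([2, 3]).** *Gaussian noise is $\mu$-GDP if and only if*
$$u^TP_{jj}u\le\mu^2\quad\text{for all } j \text{ and all } u\in[-2,2]^m. \tag{1}$$
*It is $(\epsilon,\delta)$-differentially private if and only if (1) holds for the $\mu$ that solves $\Phi(\mu/2-\epsilon/\mu)-e^\epsilon\Phi(-\mu/2-\epsilon/\mu)=\delta$, where $\Phi$ is the normal distribution function. For any $\mu$-GDP mechanism, neighboring output laws have $\chi^2$-divergence at most $e^{\mu^2}-1$.*

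Our statements on Gaussian noise are therefore also statements on $(\epsilon,\delta)$-differential privacy. By (1), i.i.d. noise needs variance $\sigma^2=4m/\mu^2$.

### 3.3 Matrix-Variate Gaussian Distribution

We write $\mathcal Z\sim\mathcal{MVG}_{m,n}(0,\Sigma,\Psi)$ if $\operatorname{vec}\mathcal Z\sim N(0,\Psi\otimes\Sigma)$. In this case $P_{jl}=(\Psi^{-1})_{jl}\Sigma^{-1}$.

### 3.4 Relevant Statistical Theorems

Let $K_l(y)$ be the cumulant tensor of order $l$ of a random vector $y$. Tensors carry the Frobenius norm, and their variance is the sum of the variances of their entries.

**Theorem 2 (Good [22], Hoeffding [23]).** *Let $y_1,\dots,y_N$ be i.i.d. copies of $y$, with all moments finite and $N\ge l$. Put $\omega=e^{2\pi\mathrm i/l}$. The kernel $l^{-1}\operatorname{Re}(\sum_{t=1}^l\omega^ty_t)^{\otimes l}$ has mean $K_l(y)$.*

*If a kernel of order $l$ has variance $v$, its average over all ordered $l$-tuples of distinct samples has variance at most $lv/N$. This variance is also at most $\mathbb E\|\psi(y)\|^2/N+l^2v/N^2$, where $\psi$ is the influence function of the kernel's mean.*

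**Theorem 3 (Gaussian rate-distortion bound [24]).** *If $\beta\sim N(0,t^2I_D)$, every estimator satisfies $\mathbb E\|\hat\beta(Y)-\beta\|^2\ge Dt^2e^{-2I(\beta;Y)/D}$.*

**Theorem 4 (van Trees inequality [25]).** *In a regular model with parameters $\theta_S\in[-h,h]$, let $I_S(\theta)$ be the diagonal entries of the Fisher information. Every estimator satisfies*
$$\sup_\theta\operatorname{avg}_S\mathbb E(\hat\theta_S-\theta_S)^2\ge\Big(\sup_\theta\operatorname{avg}_SI_S(\theta)+\pi^2/h^2\Big)^{-1}.$$

This form follows from the scalar inequality with independent $\cos^2$ priors and Jensen's inequality. Our models are regular, since their likelihoods are positive polynomials in $\theta$ with bounded ratios.

## 4 Block MVG Mechanism

| Symbol | Meaning |
|---|---|
| $\sigma^2=4m/\mu^2$ | variance required of i.i.d. noise |
| $b$ | block size |
| $\gamma\in(0,1)$ | share of the precision kept for single records |
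| $\ell=(1-\gamma)b+\gamma$ | large eigenvalue of $\Psi^{-1}$ |
| $s^2=\sigma^2/\ell$ | noise variance of a normalized block sum |
| $\kappa_k=k^k/(k-1)^{k-1}$ | optimal constant |

*Table 1: Notation.*

Condition (1) involves only the diagonal of $\Psi^{-1}$. The following design uses the off-diagonal entries, which cost no privacy.

**Definition 2 (Block MVG mechanism).** Form $N=\lfloor n/b\rfloor$ blocks of $b$ consecutive records. Let $\Psi^{-1}$ be block diagonal, equal to $(1-\gamma)\mathbf 1\mathbf 1^T+\gamma I_b$ on each block and to the identity on the leftover records. Release $X+\mathcal Z$ with $\mathcal Z\sim\mathcal{MVG}_{m,n}(0,\sigma^2I,\Psi)$.

**Theorem 5.** *The block MVG mechanism is $\mu$-GDP for all $b$ and $\gamma$. If $\sigma\ge1$, $\gamma=1/2$ and $b=\lceil\sigma^2\rceil$, then*
$$R_k(\mathcal Z)\le C\min\{1,\ \sigma^{2k-2}/n\}.$$

*Proof.* We have $P_{jj}=I/\sigma^2$, so (1) holds. The zero estimator has risk at most 1, which also settles the case $N<k$. Assume $N\ge k$.

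Let $y_t$ be $b^{-1/2}$ times the sum of the released columns in block $t$. The $y_t$ are i.i.d., and each contains noise $N(0,s^2I)$ with $s^2\le2$. Write $K_l$ for the cumulants of $\nu$. Cumulants add over independent summands, so
$$K_l(y)=b^{1-l/2}K_l+\mathbf 1_{\{l=2\}}\,s^2I. \tag{2}$$

The centered coordinates of $y$ are sub-Gaussian with a bounded constant. The kernel in Theorem 2 is translation invariant for $l\ge2$. Hence its entries have bounded variance for every $l\le k$. Averaging the kernel and solving (2) gives an unbiased estimator $\hat K_l$ whose entries have variance at most $Cb^{l-2}/N\le Cb^{l-1}/n$.

Let $K_B$ be the joint cumulant of the features in $B$. Then $\theta_S$ is the sum of $\prod_BK_B$ over the partitions of $S$, and $|K_B|\le C$. Substitute the estimates, truncating those with $|B|<k$ to $[-C,C]$. This gives
$$|\hat\theta_S-\theta_S|\le|\hat K_S-K_S|+C\sum_{\emptyset\ne B\subsetneq S}|\hat K_B-K_B|. \tag{3}$$
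The two terms have mean squares $O(b^{k-1}/n)$ and $O(b^{k-2}/n)$. ∎

**Remark 1.** The sufficient condition of [1] constrains $\|\Sigma^{-1}\|_F\|\Psi^{-1}\|_F$. It thus charges for the off-diagonal entries used here, and the exact condition (1) is needed to see the full gain.

## 5 Limits of Additive Noise

We next allow the noise to have any joint law.

**Theorem 6.** *Suppose that neighboring output laws of $X+\mathcal Z$ have $\chi^2$-divergence at most $\chi$. Then*
$$R_k(\mathcal Z)\ge c\min\Big\{\frac{m^{k-1}}{n\chi},\ \frac1{\sqrt{n\chi}},\ 1\Big\}.$$
*If $\mathcal Z$ is Gaussian and $\mu$-GDP with $\mu\le1$, then also $R_2(\mathcal Z)\ge c\min\{1,\sigma^2/n\}$ for all $m$ and $n$.*

For $\mu$-GDP with $\mu\le1$, we may take $\chi=2\mu^2$. When $n\mu^2\ge m^{2k-2}$, the first bound is then $cm^{k-1}/(n\mu^2)$. This matches Theorem 5 for every $k$ at fixed $\mu$, and uniformly in $\mu\le1$ when $k=2$.

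*Proof.* We begin with a consequence of Bessel's inequality.

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent uniform sign vectors. Let $O$ be a randomized function of them whose laws on neighboring inputs have $\chi^2$-divergence at most $\chi$. Then, for each $j$,*
$$\sum_{U\ne\emptyset}\mathbb E\big(\mathbb E[\xi_j^U\mid O,\xi_{<j}]\big)^2\le\chi ,$$
*where $U$ ranges over sets of coordinates.*

To prove it, fix $\xi_{<j}$. Let $L(\xi_j,o)$ be the density of the law of $O$ given $\xi_{\le j}$ with respect to its law given $\xi_{<j}$. This is also the posterior density of $\xi_j$. By Bessel's inequality, the sum is at most the integral of $(L-1)^2$ under the product of the two marginals. That integral is an average of $\chi^2$-divergences between mixtures of neighboring output laws. Joint convexity bounds it by $\chi$.

*The prior.* Let $m_0=\lfloor m/k\rfloor$. Choose an integer $1\le d\le m_0$, put $D=d^{k-1}$, and choose $t>0$ with $t^2D\le1/2$. Each record is built from a uniform sign vector $\xi$ consisting of $k-1$ groups of $d$ signs. Let $T$ range over the $D$ sets that contain one sign from each group.

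Copy each sign into $\lfloor m_0/d\rfloor$ features. Designate $m_0$ further features as *labels*, and set the rest to zero. Given $\xi$, the labels are independent signs, and label $a$ has mean $\sin f_a(\xi)$, where
$$f_a(\xi)=\sum_T\beta_{a,T}\,\xi^T .$$
The coefficients $\beta_{a,T}$ are i.i.d. $N(0,t^2)$ and are shared by all records.

*From information to risk.* Each number $\beta'_{a,T}=\mathbb E_\xi[\xi^T\sin f_a(\xi)]$ occurs as $\lfloor m_0/d\rfloor^{k-1}$ of the marginals. Together these make up a fraction at least $c$ of all marginals. By Bessel's inequality,
$$\mathbb E\|\beta'_a-\beta_a\|^2\le\mathbb E(\sin f_a-f_a)^2\le\frac{15(t^2D)^3}{36}\le\frac{t^2D}9 .$$
Suppose that
$$\operatorname{avg}_aI(\beta_a;Y)\le D/8. \tag{4}$$
By Theorem 3 and convexity, the root mean squared error per coordinate of $\beta$ is at least $te^{-1/8}$. For $\beta'$ it is then at least $t(e^{-1/8}-1/3)>t/2$. Thus (4) implies $R_k\ge ct^2$.

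*The information bound.* Fix a label $a$, and condition on the coefficients of all other labels. They are independent of $\beta_a$, so this can only increase the information.

Let $O$ be the release obtained, with the same noise, after row $a$ of $X$ is replaced by zero. Because the noise is additive, $Y$ is a function of $O$ and the row $(x_{aj})_j$. The joint law of $(\xi_1,\dots,\xi_n,O)$ does not depend on $\beta_a$. By joint convexity, $O$ satisfies the hypothesis of Lemma 1.

Compare the law of $O$ and row $a$ with the law under which that row is uniform and independent of $O$. The chain rule and $\mathrm{KL}\le\chi^2$ give
$$I(\beta_a;Y)\le\sum_j\mathbb E\big(\mathbb E[x_{aj}\mid O,x_{a,<j},\beta_a]\big)^2\le\sum_j\mathbb E\big(\mathbb E[\sin f_a(\xi_j)\mid O,\xi_{<j},\beta_a]\big)^2. \tag{5}$$
For the second step, add $\xi_{<j}$ to the conditioning by Jensen's inequality. The earlier labels $x_{a,<j}$ are then conditionally independent of the remaining variables and can be dropped.

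The posterior of $\xi_j$ in (5) does not involve $\beta_a$, so we may average over $\beta_a$ first. With $u=t^2\sum_T\xi^T\xi'^T$, expand
$$\mathbb E_{\beta_a}[\sin f_a(\xi)\sin f_a(\xi')]=e^{-t^2D}\sinh u=\sum_Uw_U\,\xi^U\xi'^U .$$
Flipping the first group of $\xi$ changes the sign of $u$, so $w_\emptyset=0$. Since $|u|\le1/2$, we have $|\sinh u-u|\le u^2$. Hence $|w_U|\le t^2+\mathbb Eu^2=t^2+t^4D\le2t^2$. Lemma 1 now turns (5) into
$$I(\beta_a;Y)\le2t^2n\chi.$$
Thus (4) holds for $t^2=\min\{D/(16n\chi),\,1/(2D)\}$. The choice $d=\min\{m_0,\lceil(n\chi)^{1/(2k-2)}\rceil\}$ proves the first claim.

*Gaussian noise and $k=2$.* The first claim covers $n\mu^2\ge m_0^2$. Otherwise take $d=\lceil n\mu^2/m_0\rceil\le m_0$ and $t^2=1/(2d)$. Given $\beta$, the records are independent and centered. Using independence of the $\beta_a$, comparison with the law of $\mathcal Z$, and (1),
$$\sum_aI(\beta_a;Y)\le I(X;Y)\le\tfrac12\sum_j\mathbb E\,x_j^TP_{jj}x_j\le\frac{n\mu^2}8\le\frac{m_0D}8 .$$
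So (4) holds, and $R_2\ge c/d\ge c\min\{1,\sigma^2/n\}$. ∎

**Remark 2.** If the columns of $\mathcal Z$ are independent, then $R_k\ge cm^k/(n\chi)$ whenever $n\chi\ge m^{3k}$. Indeed, give the records the density $1+\sum_S\theta_Sx^S\ge1/2$ on $\{\pm1\}^m$, with $|\theta_S|\le m^{-k}/2$. Fisher information adds over the columns. Lemma 1, applied to each column alone, gives $\sum_SI_S\le2n\chi$, and Theorem 4 gives the claim.

## 6 The Optimal Gaussian Noise

### 6.1 Choice of the Block Size

Larger blocks suppress more noise. They also leave fewer block sums, and they shrink the higher cumulants in (2). For independent features of unit variance and small $\gamma$, the variance of $\hat K_S$ is roughly
$$\frac{b^{k-1}}n\Big(1+\frac{\sigma^2}b\Big)^k .$$
This expression is smallest at $b=\sigma^2/(k-1)$, where it equals $\kappa_k\sigma^{2k-2}/n$.

One might hope to do better with overlapping blocks, unequal weights, or different noise directions for different records. One might also fear that correlated features raise the worst-case error. Neither happens to leading order.

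### 6.2 The Exact Constant

**Theorem 7.** *Fix $k\ge2$. Let $m\to\infty$, with $\sigma\to\infty$, $\sigma=o(m)$ and $n\ge m^{2k+1}\sigma^{2k-2}$. Then*
$$\inf_{\mathcal Z}R_k(\mathcal Z)=(1+o(1))\,\frac{k^k}{(k-1)^{k-1}}\cdot\frac{\sigma^{2k-2}}n ,$$
*where the infimum is over all jointly Gaussian $\mu$-GDP noises. The block MVG mechanism attains this value with $b=\lceil\sigma^2/((k-1)(1-\gamma))\rceil$ and $\gamma\to0$ sufficiently slowly.*

For fixed $(\epsilon,\delta)$, the conditions on $\sigma$ hold automatically, and $n$ of order $m^{3k}$ suffices.

*Proof (sketch).* The full proof is in Appendices A and B.

For the upper bound, correlated features inflate the variance only in tensor components that have two or more factors in the leading principal subspace. We estimate those components from the share $\gamma$ of the precision kept for single records.

For the lower bound, we control the Fisher information for every admissible $P$. Integration by parts lets us exchange a data coordinate for a noise coordinate. We show that, up to a negligible error, these exchanges bound the information by its value for Gaussian data.

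That value depends on $Q=P(I+P)^{-1}$. An eigenvalue $t$ of $P$ corresponds to a fraction $u=1/(1+t)$ of noise in the released variance. After averaging, the information per record is at most $\sigma^{2-2k}u^{k-1}(1-u)$ to leading order. The maximum over $u$ is $\sigma^{2-2k}/\kappa_k$. ∎

## 7 Practical Implementation

The noise can be sampled in $O(mn)$ time, without a matrix factorization.

> **Algorithm 1: Block MVG mechanism.**
>
> **Input:** $X$, $\epsilon$, $\delta$, the target order $k$, and $\gamma$.
>
> 1. Compute $\mu$ from Theorem 1. Set $\sigma^2=4m/\mu^2$ and $b=\lceil\sigma^2/((k-1)(1-\gamma))\rceil$.
> 2. Draw $g_1,\dots,g_n$ i.i.d. from $N(0,\sigma^2I_m)$.
> 3. In each block, with block average $\bar g$, set $z_j=\gamma^{-1/2}(g_j-\bar g)+\ell^{-1/2}\bar g$. For leftover records, set $z_j=g_j$.
>
> **Output:** $X+[z_1,\dots,z_n]$.

The parameter $\gamma$ protects other uses of the release. Since $\Psi\preceq I/\gamma$, the analyst can add further noise to obtain an i.i.d. release of variance $\sigma^2/\gamma$.

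For a sense of scale, take $m=21$ and $\mu=0.36$, close to the setting of Experiment III in [1]. Then $\sigma^2\approx648$. Suppose the features are independent uniform signs, and estimate an off-diagonal covariance by averaging products. With i.i.d. noise, the variance is $(1+\sigma^2)^2/n\approx421{,}000/n$. With $\gamma=0.1$ and $b=720$, it is about $2{,}900/n$. These figures are calculated, not measured. Both methods need far more than the 2,126 records of that experiment to be accurate.

## 8 Discussion and Future Works

### 8.1 Between the Local and Central Models

| Release | Error per $k$-way marginal |
|---|---|
| Noise independent across records | $\Omega(m^k/n)$ |
| Best additive noise | $\Theta(m^{k-1}/n)$ |
| Gaussian mechanism on the marginals themselves | $O(1/n+m^k/n^2)$ |

*Table 2: Fixed privacy level and large $n$.*

Correlated noise closes the gap between local and central privacy for sums [7, 8]. Table 2 shows that for $k\ge2$ a gap of order $m^{k-1}$ remains.

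### 8.2 Open Cases

For $k\ge3$ and $\mu\to0$, Theorems 5 and 6 depend differently on $\mu$. Theorem 7 settles this dependence for Gaussian noise in its range, but the non-Gaussian case remains open. We also do not determine the best constant for non-Gaussian noise, or the risk for $k\ge3$ at small sample sizes. The condition on $n$ in Theorem 7 has not been optimized.

## 9 Conclusion

The column-wise covariance of the MVG mechanism is useful even when all records are alike. At a fixed privacy level it saves one factor of the dimension for marginals of every order, and no additive noise saves more. Among Gaussian noises, equal blocks with a scalar row-wise covariance are asymptotically optimal, including the constant.

## References

[1] T. Chanyaswad, A. Dytso, H. V. Poor, P. Mittal. MVG mechanism: Differential privacy under matrix-valued query. CCS 2018.

[2] B. Balle, Y.-X. Wang. Improving the Gaussian mechanism for differential privacy. ICML 2018.

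[3] J. Dong, A. Roth, W. J. Su. Gaussian differential privacy. JRSS B, 2022.

[4] J. Yang et al. Improved matrix Gaussian mechanism for differential privacy. Preprint, 2021.

[5] A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. ITCS 2024.

[6] P. Dharangutte et al. Differentially private range queries with correlated input perturbation. arXiv:2402.07066.

[7] S. Vithana, V. R. Cadambe, F. P. Calmon, H. Jeong. Correlated privacy mechanisms for differentially private distributed mean estimation. arXiv:2407.03289.

[8] M. Pathegama, S. Avasarala, V. R. Cadambe, J. Ziani. Local differential privacy with correlated noise achieves central-DP optimal cost. arXiv:2605.30476.

[9] J. Soria-Comas, J. Domingo-Ferrer, D. Sánchez, S. Martínez. Enhancing data utility in differential privacy via microaggregation-based k-anonymity. VLDB Journal, 2014.

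[10] K. Lee et al. Synthesizing differentially private datasets using random mixing. ISIT 2019.

[11] O. Lev et al. The Gaussian mixing mechanism: Rényi differential privacy via Gaussian sketches. arXiv:2505.24603.

[12] A. Chakraborty, A. Auddy, T. T. Cai. When data can't meet: Estimating correlation across privacy barriers. 2025.

[13] R. Zare Moayedi, M. H. Yassaee, P. Halvachi, A. Najafi. Tight bounds for vertically distributed differentially private covariance estimation via a quasi-Gaussian exponential mechanism. arXiv:2612.20070.

[14] Z. Fan, Y. Shen, H. Wang, Y. Wu. Empirical Bayes linear regression in high dimensions: Method of moments and sub-linear sample complexity. arXiv:2608.16771.

[15] G. Cormode, T. Kulkarni, D. Srivastava. Marginal release under local differential privacy. SIGMOD 2018.

[16] L. P. Barnes, W.-N. Chen, A. Özgür. Fisher information under local differential privacy. IEEE JSAIT, 2020.

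[17] A. McGregor et al. The limits of two-party differential privacy. FOCS 2010.

[18] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC 2019.

[19] C. Stein. *Approximate Computation of Expectations*. IMS, 1986.

[20] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[21] K. Ball, F. Barthe, A. Naor. Entropy jumps in the presence of a spectral gap. Duke Math. J., 2003.

[22] I. J. Good. A new formula for cumulants. Math. Proc. Cambridge Philos. Soc., 1975.

[23] W. Hoeffding. A class of statistics with asymptotically normal distribution. Ann. Math. Statist., 1948.

[24] T. M. Cover, J. A. Thomas. *Elements of Information Theory*. Wiley, 2006.

[25] R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. Bernoulli, 1995.

## Appendix A: Full Proof of the Upper Bound in Theorem 7

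Fix $\gamma\in(0,1)$ and a positive integer $r$, and take $b$ as in the theorem. Then $s^2\le k-1$, and both $b$ and $N$ tend to infinity. All bounds below are uniform in $\nu$. Put $V=K_2$ and $\Gamma=V+s^2I$, so that $\operatorname{tr}\Gamma\le km$.

*The leading subspace.* Use $\lceil\sqrt N\rceil$ blocks to obtain, as in Theorem 5, an estimate $\hat V$ with $\mathbb E\|\hat V-V\|_F^2=o(m^2)$. Let $U$ project onto the $r$ eigenvectors of $\hat V$ with the largest absolute eigenvalues.

Since $\operatorname{tr}V\le m$, the matrix $V$ lies within $m/\sqrt r$ of a matrix of rank $r$. Since $U\hat VU$ is a best rank-$r$ approximation of $\hat V$,
$$\|V-UVU\|_F\le m/\sqrt r+2\|\hat V-V\|_F .$$
Hence $\zeta=m^{-1}\|\Gamma-U\Gamma U\|_F+b^{-1/2}$ satisfies $\zeta\le C$ and $\mathbb E\zeta\le r^{-1/2}+o(1)$.

Condition on $U$ and use only the remaining $(1-o(1))N$ blocks. Split each of the $k$ tensor factors into the range of $U$ and its orthogonal complement. Let $\Lambda$ be the orthogonal projection that keeps the components with at most one factor in the range of $U$.

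*The part $\Lambda K_k$.* We estimate it by $\Lambda\hat K_k$. By translation invariance, we may assume $\mathbb Ey=0$. The influence function of $K_k(y)$ is
$$\psi(y)=\nabla_t^{k}\exp\big(\langle t,y\rangle-\log\mathbb Ee^{\langle t,y\rangle}\big)\Big|_{t=0}.$$
It equals $y^{\otimes k}$ plus a bounded number of other terms. Up to sign and the order of the factors, each of these is a tensor product of copies of $y$ and at least one cumulant of $y$ of order two or more.

A cumulant of order three or more has entries $O(b^{-1/2})$, by (2). A factor $\Gamma$ can be replaced by $\Gamma-U\Gamma U$ without changing the image under $\Lambda$. Therefore
$$\mathbb E\|\Lambda(\psi-y^{\otimes k})\|^2\le C\zeta^2m^k .$$

Put $\alpha=|(I-U)y|^2/m$ and $\alpha'=|Uy|^2/m$. Both have bounded moments of every fixed order, and
$$\|\Lambda y^{\otimes k}\|^2=m^k(\alpha^k+k\alpha^{k-1}\alpha').$$
Expanding the fourth moments in cumulants and using (2),
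$$m^2\operatorname{Var}\alpha\le2\|(I-U)\Gamma(I-U)\|_F^2+b^{-1}\mathbb E|x-\mathbb Ex|^4\le C\zeta^2m^2 .$$
Replacing $\alpha$ by $\mathbb E\alpha$ thus changes the mean of $\alpha^k+k\alpha^{k-1}\alpha'$ by at most $C\zeta$. By the binomial theorem,
$$\mathbb E\|\Lambda\psi\|^2\le m^k\big[(\mathbb E\alpha+\mathbb E\alpha')^k+C\zeta\big]\le m^k(k^k+C\zeta).$$
Apply Theorem 2 to the projected kernel, whose variance is at most $Cm^k$. Rescaling by (2) and averaging over $U$ gives
$$\mathbb E\|\Lambda(\hat K_k-K_k)\|^2\le\big(k^k+Cr^{-1/2}+o(1)\big)\,m^kb^{k-1}/n. \tag{6}$$

*The part $(I-\Lambda)K_k$.* Add independent $\mathcal{MVG}_{m,n}(0,\sigma^2I,\,I/\gamma-\Psi)$ noise to the release. Its columns $y'_j$ become i.i.d., with noise variance $\sigma^2/\gamma$. Apply the estimator of Theorem 2 to the columns of the remaining blocks. Subtract the known noise covariance if $k=2$, and project by $I-\Lambda$.

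For $z=\sum_t\omega^ty'_t$, we have $\|(I-\Lambda)z^{\otimes k}\|^2\le\binom k2|Uz|^4|z|^{2k-4}$. In every fixed $L^p$ norm, $|Uz|^2=O(m+\sigma^2)$ and $|z|^2=O(m\sigma^2)$, with constants that may depend on $r$ and $\gamma$. The mean squared error of this part is therefore
$$O\Big(\frac{(m+\sigma^2)^2(m\sigma^2)^{k-2}}n\Big)=O\Big(\Big(\frac1\sigma+\frac\sigma m\Big)^2\Big)\frac{m^k\sigma^{2k-2}}n ,$$
which is negligible next to (6).

*The two parts combined.* The two errors lie in orthogonal subspaces, and their sum is a symmetric tensor. Its average squared entry over the sets $S$ is at most its squared norm divided by $m(m-1)\cdots(m-k+1)$. The lower-order terms in (3) have mean square $O(b^{k-2}/n)$, which is negligible. Hence
$$\limsup\frac{nR_k}{\sigma^{2k-2}}\le\frac{k^k+Cr^{-1/2}}{((k-1)(1-\gamma))^{k-1}} .$$
Let $r\to\infty$ and $\gamma\to0$. ∎

## Appendix B: Full Proof of the Lower Bound in Theorem 7

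### B.1 Reduction to Fisher Information

Put $\rho=\sigma^{-2}$. Averaging (1) over $u\in\{\pm2\}^m$ gives
$$\operatorname{tr}P_{jj}\le m\rho. \tag{7}$$
This is the only consequence of privacy that we use.

Fix a positive, continuous, symmetric density on $[-1,1]$. Its variance $v$ can be chosen arbitrarily close to 1, and constants may now depend on this density. Divide the data and the noise by $\sqrt v$. This preserves (7) and multiplies the risk by $v^{-k}$, so it suffices to prove the bound in the new units.

Let $\varphi$ be the rescaled density, which has unit variance. Let $\mathbb E_0$ denote expectation when all entries are i.i.d. from $\varphi$. The Stein kernel $\tau(x)=\varphi(x)^{-1}\int_x^\infty u\varphi(u)\,du$ is bounded on the support. Integration by parts gives
$$\mathbb E_0[xF(x)]=\mathbb E_0[\tau(x)F'(x)],\qquad\mathbb E_0\tau=1. \tag{8}$$

Give each record the density $L(x)\prod_a\varphi(x_a)$, where
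$$L(x)=1+\sum_S\theta_Sx^S,\qquad|\theta_S|\le h=m^{-k-1/4}.$$
Its marginals are the $\theta_S$. We have $\|L-1\|_\infty=o(1)$, $m\sum_S\theta_S^2\le1$ and $h^{-2}=o(n\rho^{k-1})$. By Theorem 4, it remains to show that, uniformly in $\theta$ and $P$,
$$\operatorname{avg}_SI_S(\theta)\le(1+o(1))\,n\rho^{k-1}/\kappa_k. \tag{9}$$

### B.2 A Calculus for Scores

A *site* is a pair $i=(a,j)$ of a feature and a record. Write $p_i$ for the diagonal entry of $P$ at $i$, and put $\tau_i=\tau(x_i)$ and $L_j=L(x_j)$. A set of sites used as a superscript denotes a product. For a set $B$ of sites, $L_B$ is the product of $L_j$ over the records that $B$ meets.

After whitening, the release is $Y=\sum_ix_iA_i+W$. Here $W$ is standard Gaussian and the $A_i$ are the columns of $P^{1/2}$. Define linear forms $\eta_i(w)=\langle A_i,w\rangle$.

Give polynomials the norm $\|\sum_\alpha c_\alpha w^\alpha\|^2=\sum_\alpha\alpha!\,c_\alpha^2$. The $\eta_i$ then have Gram matrix $P$. We use four standard facts about this norm (see [20]).

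- It is invariant under orthogonal changes of variables.
- The inner product of two products of $k$ linear forms is the permanent of the matrix of their pairwise inner products.
- For a linear form $u$, we have $\|ug\|^2\le(\deg g+1)\|u\|^2\|g\|^2$.
- Gaussian integration by parts gives $|\mathbb E\,g(\nabla)f(W)|\le\|g\|\,(\mathbb Ef(W)^2)^{1/2}$.

A *symbol* $G$ is a polynomial in $w$ whose coefficients are bounded functions of $X$. Define
$$\|G\|_\theta^2=\mathbb E_\theta\|G(X,\cdot)\|^2,\qquad[G]=\sup_f\mathbb E_\theta\big[(G(X,\nabla)f)(Y)\big].$$
The supremum is over smooth, compactly supported $f$ with $\mathbb E_\theta f(Y)^2\le1$. Thus $[\cdot]$ is a seminorm, and the fourth fact gives $[G]\le\|G\|_\theta$.

The score of $Y$ is the conditional expectation of the score of $X$. Hence
$$\sqrt{I_S(\theta)}=\Big[\sum_jx_j^S/L_j\Big].$$

Write $G\equiv G'$ if $[G-G']=0$. If site $i$ lies in record $j$ and $G$ does not depend on $x_i$, then
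$$x_iG/L_j\equiv\tau_i\eta_iG/L_j. \tag{10}$$
Indeed, $1/L_j$ cancels the factor $L_j$ in the density. Then (8) applies, and $\partial f(Y)/\partial x_i=\eta_i(\nabla)f(Y)$.

**Lemma 2.** *Let $B$ range over sets of sites that meet at most $k$ records. Suppose that the symbol $G_B$ depends only on $(x_i)_{i\in B}$ and has $\varphi$-mean zero in each of these variables. Then*
$$\Big\|\sum_BG_B/L_B\Big\|_\theta^2\le(1+o(1))\sum_B\|G_B\|_0^2 .$$

*Proof.* Group the sets $B$ by the records they meet. If $B$ meets record $j$ and $B'$ does not, integrating over $x_j$ shows that their terms are orthogonal. Within a group, $L_B$ is a common factor, and the squared norm is $\mathbb E_0[\|\sum G_B\|^2/L_B]$. Finally, $L_B=1+o(1)$ uniformly, and distinct $G_B$ are orthogonal under $\mathbb E_0$. ∎

### B.3 Comparison with Gaussian Data

Put $\lambda=\sqrt\rho$. Call a site *light* if $p_i\le\lambda$, and *heavy* otherwise.

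Consider polynomials in $w$ and in formal variables $x_i$, one for each light site. Equip them with the norm of Section B.2 in all variables together. Define a linear map $\mathcal J$ from these polynomials to symbols. It sends $x^Bg(w)$ to $x^Bg(w)/L_B$, and it sends any monomial with a repeated $x$-variable to zero. In degree $k$, Lemma 2 gives $\|\mathcal JG\|_\theta\le(1+o(1))\|G\|$.

On linear forms, let $\Pi$ be the orthogonal projection whose kernel is spanned by the forms $x_i-\eta_i$ for light $i$. Extend $\Pi$ multiplicatively to polynomials.

**Lemma 3.** *For every homogeneous polynomial $G$ of degree $k$,*
$$[\mathcal JG]\le(1+o(1))\|\Pi G\|+C\sqrt\lambda\,\|G\|.$$

*Proof.* It suffices to bound $[\mathcal J(G-\Pi G)]$. Let $P'$ be the restriction of $P$ to the light sites. The forms $x_i-\eta_i$ have Gram matrix $I+P'$. Applying $(I+P')^{-1/2}$ to them gives orthonormal forms $e_i$, which we complete to an orthonormal basis.

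In this basis, $G-\Pi G$ consists of the monomials of $G$ that contain some $e_i$. Assign each such monomial to the first $e_i$ it contains. This gives $G-\Pi G=\sum_ie_ih_i$ with $\sum_i\|h_i\|^2\le\|G\|^2$. Since $(I+P')^{-1/2}$ is a contraction, we obtain
$$G-\Pi G=\sum_i(x_i-\eta_i)g_i,\qquad\sum_i\|g_i\|^2\le\|G\|^2,$$
with each $g_i$ homogeneous of degree $k-1$.

Monomials of $g_i$ with a repeated $x$-variable contribute nothing under $\mathcal J$. Write the rest of $g_i$ as $\sum_Bx^Bg_{iB}(w)$. For $i$ in record $j$, rule (10) gives
$$\mathcal J\big((x_i-\eta_i)x^Bg_{iB}\big)\equiv c_{iB}\,\frac{x^B\eta_ig_{iB}}{L_{B\cup\{i\}}},$$
where
$$c_{iB}=\begin{cases}-1,&i\in B,\\ \tau_i-1,&i\notin B\text{ and }B\text{ meets record }j,\\ \tau_i-1-\sum_{S'}\theta_{S'}x_j^{S'},&B\text{ misses record }j.\end{cases}$$

The terms with coefficient $-1$ or $\tau_i-1$ have the form required by Lemma 2, with index set $B\cup\{i\}$. Each index set arises from at most $2k$ pairs $(i,B)$.

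The terms with coefficient $\theta_{S'}x_j^{S'}$ also have that form, with index set $B\cup(S'\times\{j\})$. Each such set arises from at most $km$ triples $(i,B,S')$, because the set and $i$ determine $B$ and $S'$.

Lemma 2 and the Cauchy–Schwarz inequality now give
$$[\mathcal J(G-\Pi G)]^2\le C\Big(1+m\sum_{S'}\theta_{S'}^2\Big)\sum_{i,B}\|\eta_ig_{iB}\|^2\le C\lambda\|G\|^2 ,$$
where the last step uses $\|\eta_i\|^2=p_i\le\lambda$. ∎

### B.4 Reduction of the Score

Fix $S$. In record $j$, let $i_j$ be a site of $S\times\{j\}$ with the largest $p_i$, and let $T_j$ consist of the other $k-1$ sites. Put $\pi_j=\prod_{a\in S}p_{(a,j)}$. By (7) and Maclaurin's inequality, $\operatorname{avg}_S\pi_j\le\rho^k$.

Applying (10) at each site of $T_j$ gives
$$x_j^S/L_j\equiv x_{i_j}\tau^{T_j}\eta^{T_j}/L_j .$$
If $i_j$ is heavy, we treat this symbol as a remainder. Its squared norm is at most $C\pi_j/\lambda$.

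If $i_j$ is light, we subtract $x_{i_j}\eta^{T_j}/L_j$ and apply (10) at $i_j$. This leaves the remainder
$$\tau_{i_j}(\tau^{T_j}-1)\,\eta_{i_j}\eta^{T_j}/L_j,$$
whose squared norm is at most $C\pi_j$.

Each remainder depends on one record and has mean zero under $\mathbb E_\theta$. The remainders are therefore orthogonal. With $G_S=\sum_{j:\,i_j\text{ light}}x_{i_j}\eta^{T_j}$, we conclude that
$$\sqrt{I_S}\le[\mathcal JG_S]+C\Big(\lambda^{-1}\sum_j\pi_j\Big)^{1/2}.$$

By the choice of $i_j$, we have $\|G_S\|^2\le C\sum_j\pi_j^{(k-1)/k}$. Jensen's inequality then gives $\operatorname{avg}_S\|G_S\|^2\le Cn\rho^{k-1}$. By Lemma 3, Minkowski's inequality and $\lambda=\sqrt\rho$,
$$\big(\operatorname{avg}_SI_S\big)^{1/2}\le(1+o(1))\big(\operatorname{avg}_S\|\Pi G_S\|^2\big)^{1/2}+C\big(n\rho^{k-1/2}\big)^{1/2}. \tag{11}$$

### B.5 Optimization over the Noise

For light $i$, put $z_i=\Pi x_i=\Pi\eta_i$. Since $\langle x_i,x_{i'}-\eta_{i'}\rangle=\delta_{ii'}$, the $z_i$ have Gram matrix
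$$Q=I-(I+P')^{-1}=P'(I+P')^{-1}.$$
For heavy sites, set $z_i=0$ and pad $P'$ and $Q$ with zeros. Then $\Pi G_S=\sum_j\prod_{a\in S}z_{(a,j)}$, so
$$\|\Pi G_S\|^2=\sum_{j,l}\operatorname{per}Q_{jl}[S,S].$$

Put $q_j=\operatorname{tr}Q_{jj}/m$, $F_{jl}=\|Q_{jl}\|_F$ and $D_{jl}=\sum_a|Q_{jl}[a,a]|$. Since $Q\succeq0$, the Cauchy–Schwarz inequality gives
$$D_{jl}\le m\sqrt{q_jq_l},\qquad F_{jl}\le m\sqrt{q_jq_l},\qquad D_{jl}^2\le mF_{jl}^2 .$$

Write the average over $S$ as an average over ordered tuples of distinct features, and expand the permanent. Take absolute values and drop the requirement that the features be distinct. The sum for each permutation then factors over its cycles. A fixed point contributes $D_{jl}$, and a cycle of length $p\ge2$ contributes at most $F_{jl}^p$.

The identity permutation thus contributes at most $m^{k-1}(q_jq_l)^{(k-2)/2}F_{jl}^2$. Every other permutation contributes at most $1/m$ times this bound. Divide by $m(m-1)\cdots(m-k+1)$, and use $F_{jl}=F_{lj}$ together with $2(q_jq_l)^{(k-2)/2}\le q_j^{k-2}+q_l^{k-2}$. We obtain
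$$\operatorname{avg}_S\|\Pi G_S\|^2\le\Big(1+\frac Cm\Big)\sum_jq_j^{k-2}\,\frac{\operatorname{tr}(Q^2)_{jj}}m. \tag{12}$$

Fix $j$ and an orthonormal eigenbasis of $P'$. For each eigenvector $e$ with eigenvalue $t$, place mass $t|e^{(j)}|^2/m$ at the point $u=1/(1+t)$. Here $e^{(j)}$ is the part of $e$ in record $j$.

The resulting measure on $[0,1]$ has total mass $\rho_j=\operatorname{tr}P'_{jj}/m\le\rho$. It integrates $u$ to $q_j$, and it integrates $u(1-u)$ to $\operatorname{tr}(Q^2)_{jj}/m$.

If $\rho_j=0$, the $j$th term of (12) vanishes. Otherwise put $\bar u=q_j/\rho_j$. By concavity of $u(1-u)$,
$$q_j^{k-2}\,\frac{\operatorname{tr}(Q^2)_{jj}}m\le\rho_j^{k-1}\,\bar u^{k-1}(1-\bar u)\le\rho^{k-1}\,\frac{(k-1)^{k-1}}{k^k}.$$
Substituting into (12) and (11), and using $\rho\to0$, proves (9). Letting $v\to1$ completes the proof. ∎
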